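# A RANDOMIZED METHOD OF CENTERS FOR CONVEX QUADRATIC PROGRAMS WITH FACTORED QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized method of centers is given for maximizing a concave quadratic function of $n$ variables over a bounded, strictly feasible system of $m$ convex quadratic inequalities. The quadratic terms are supplied as $\|B_ix\|^2$, where the matrices $B_i$ have arbitrary ranks and at most $E$ nonzero entries in all. In exact arithmetic, and up to logarithmic factors, each bit of accuracy costs $E+(m+n)^{29/12+o(1)}$ operations. For $m=O(n^{3/4})$ it costs $E+n^{9/4+o(1)}$, which matches the known bound for one least squares problem. In both bounds the classical factor $\sqrt m$ is absent from the term $E$. The exponents use the matrix multiplication bounds announced in 2026; earlier bounds give $2.488$ and $2.372$. The method calls a fixed point algorithm from a recent preprint of Jiang, Kyng, and Zöcklein.

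**Key words.** method of centers, quadratic constraints, interior point methods, sparse matrices, randomized algorithms

**AMS subject classifications.** 90C20, 90C51, 68W20

## 1. Introduction

The subject of this paper is the problem

$$
\text{(QCQP)}\qquad \text{maximize } q_0(x)\quad\text{subject to}\quad x\in P\equiv\{x\in\mathbb R^n\mid q_i(x)\ge b_i,\ i=1,\dots,m\},\tag{1.1.1}
$$

where $q_i(x)=c_i^Tx-\|B_ix\|^2$. Throughout, $P$ is bounded and some point satisfies all the constraints strictly. The matrix $B_i$ is given by its $E_i$ nonzero entries and may have any number of rows. Put $E=1+\sum_{i=0}^mE_i$ and $d=m+n$. Real arithmetic operations, comparisons, square roots, and random samples have unit cost.

Mehrotra and Sun [17] proved that a method of analytic centers shrinks the optimality gap by a factor $1-.001/\sqrt m$ with each Newton step. One bit of accuracy then costs $O(\sqrt m(m+n)n^2)$ operations. The theory of Nesterov and Nemirovskii [20] gives the same number of steps. The barriers of Anstreicher [5] and of Song and Zhang [22], the latter extending Lee and Sidford [14], lower this number when $m$ is much larger than $n$.

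For $m\le n$, the best general bounds we know are the following, per bit and up to logarithms. Solving the Newton systems with a sparse embedding [19] gives $\sqrt m(E+n^{\omega+o(1)})$, where $\omega$ is the exponent of matrix multiplication. Cutting planes [10] give $nE+n^3$.

The factor $\sqrt m$ has been amortized away for linear programs [9], [11], for constraints of bounded dimension [15], [16], and for second-order cone programs at the price of multiplying matrices whose order is the total dimension of the cones [25]. For (QCQP) that dimension can be as large as $mn$.

Let $\omega(t)$ be the exponent of multiplying a $d\times d$ matrix by a $d\times d^t$ matrix, so that $\omega=\omega(1)$. Define

$$
\mu=\begin{cases}\max\{\omega,\ \tfrac14+\omega(\tfrac12)\}&\text{if } m=O(n^{3/4}),\\[2pt] \tfrac13+\omega(\tfrac23)&\text{in general.}\end{cases}\tag{1.1.2}
$$

We obtain a method of centers that, after an initial centering period, gains one bit in polylogarithmically many iterations. Each iteration costs $E+d^{\mu+o(1)}$ operations, up to logarithms.

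The recently announced bounds $\omega\le9/4$ and $\omega(1/2)=2$ (see [21] and [23, Fact 2.1]), together with the convexity of $\omega(t)$, give $\mu\le9/4$ and $\mu\le29/12$ in the two cases. The earlier bounds $\omega<2.372$ [4] and $\omega(1/2)<2.045$ [13] give $2.372$ and $2.488$. With the recent values the costs per bit compare as follows.

| | [17] | Newton steps with [19] | this paper |
|---|---|---|---|
| $m=n^{3/4}$ | $n^{27/8}$ | $n^{3/8}E+n^{21/8}$ | $E+n^{9/4}$ |
| $m=n$ | $n^{7/2}$ | $n^{1/2}E+n^{11/4}$ | $E+n^{29/12}$ |

The result has three limitations. First, the factors $B_i$ are part of the input, and factoring given Hessians is a separate one-time cost that may destroy sparsity. Second, the bound holds for every $m$, but we claim no improvement when $m$ is much larger than $n$. Third, the logarithmic factors are far too large for practical use.

Several ingredients come from earlier work:

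- Projection onto violated inequalities goes back to [18].
- Reweighting schemes with $m^{1/3}$ rounds appear in [7], [8] for low-accuracy problems.
- The reduction to a crudely solved residual problem is in the spirit of [2].
- Batching over dyadic intervals follows [1], [9], and weighting by leverage follows [14].
- We use the Hadamard transform as in [3], replace a sketch once it has influenced the run as in [6], and adapt the Gaussian shift argument of [12].

The new step is to combine these into a polyhedral model of constraints of arbitrary rank, whose upkeep over $m^{1/3}$ rounds costs only polylogarithmically many passes through the data.

Section 2 describes the algorithm and § 3 analyzes it. Section 4 treats the choice of a starting point.

## 2. The basic algorithm

Fix an optimal solution $x^*$ and let $z^*=q_0(x^*)$. The algorithm keeps a point $x$ and a lower bound $z$ for which the slacks

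$$s_0=q_0(x)-z,\qquad s_i=q_i(x)-b_i\quad(i=1,\dots,m)$$

are positive. Sums over $i$ run from $0$ to $m$. At the current $(x,z)$ we write

$$A_i=B_i/\sqrt{s_i},\qquad g_i=\nabla q_i(x)/s_i,\qquad u_i(h)=1+g_i^Th .$$

The $i$th slack at $x+h$ is then

$$s_i\,\big(u_i(h)-\|A_ih\|^2\big).\tag{2.1.1}$$

Let $H^0=\sum_i(A_i^TA_i+g_ig_i^T)$, evaluated at the starting pair $(x^0,z^0)$. This matrix is positive definite, since a null vector would give a line in $P$. With $\|h\|_S^2=h^TSh$, put $D=\|x^*-x^0\|_{H^0}$.

The input includes an integer $L\ge1$ that measures the accuracy. Put

$$\ell=\lceil c_*\ln(dEL)\rceil,\qquad \gamma=\ell^{-6},$$

and let $T$ be the power of two with $\ell^8m\le T^3<8\ell^8m$. The letter $C$ denotes absolute constants independent of $c_*$. The absolute constant $c_*$ is taken so large that $\ell$ exceeds these constants, and that each fixed polynomial in $d,E,L,\ell$ occurring below is at most $e^{\ell/8}$. The notation $\tilde O$ hides fixed powers of $\ell$.

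The base weights are $w_i^\circ=1+\lfloor mE_i/E\rfloor$, with $m$ added when $i=0$. Thus $\sum_iw_i^\circ\le4m$, $w_0^\circ\ge m$, and $E_i\le w_i^\circ E/m$.

**ALGORITHM 2.1.**

*Initialization:* $x=x^0$, $z=z^0$, $S=5mH^0$, $w=w^\circ$.

**For** $k=0,1,\dots,\ell^{16}L-1$ **do**:

1. Compute a direction $\bar h$ by Algorithm 2.2.
2. Let $x^+=x+\gamma\bar h$ and $z^+=z+\gamma(q_0(x^+)-z)$. Denote the new slacks by $s_i^+$.
3. Let $S^+=(1-1/\ell)S+2\sum_iw_iB_i^TB_i/s_i^+$.
4. For $\sigma_i^+=\operatorname{tr}((S^+)^{-1}B_i^TB_i)/s_i^+$, compute estimates $\sigma_i^+\le\hat\sigma_i\le C\sigma_i^+$. Let $w_i^+=2w_i$ if $\hat\sigma_i\ge\ell d/m$, and $w_i^+=w_i^\circ$ otherwise.
5. Replace $(x,z,S,w)$ by $(x^+,z^+,S^+,w^+)$.

**End**

Only the coefficients defining $S$ are stored, so $S$ is the Gram matrix of a matrix with $O(E+d^2)$ nonzeros. We shall prove that every iteration begins with

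$$
S\succeq\sum_iw_iA_i^TA_i,\qquad w\ge w^\circ,\qquad\sum_iw_i\le5m,\qquad \sigma_i\equiv\operatorname{tr}(S^{-1}A_i^TA_i)\le\frac{8\ell d}m .\tag{2.1.2}
$$

We now describe the computation of $\bar h$. First find, by Lemma 3.2, an $n\times n$ matrix $W$ with

$$\tfrac12I\preceq W^T\Big(S+T^{-3}\sum_ig_ig_i^T\Big)W\preceq I .$$

The same lemma gives, for each row $b$ of each $A_i$, a number $\tau_b$ with $\|bW\|^2\le\tau_b\le C\|bW\|^2$. We work with pairs $p=(h,v)\in\mathbb R^n\times\mathbb R^{m+1}$, in the Euclidean norm

$$|p|^2=\|W^{-1}h\|^2+\sum_iw_iv_i^2 .$$

The condition $\|A_ih\|^2\le u_i(h)$ is split into $v_i^2\le u_i(h)$ and $\|A_ih\|\le v_i$. Each part is modeled by linear inequalities.

*Permanent inequalities.* Put $r=\lceil\ell^5T^2d/m\rceil$, $\nu=\lceil r/m\rceil+\ell$, and $N=10\nu m$. The following affine functions are required to be nonnegative:

$$
\begin{aligned}
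&u_i(h),&&\text{listed }\nu w_i\text{ times for each }i;\\
&1-2^{1-j}v_i+4^{-j}u_i(h),&&0\le i\le m,\ \ 0\le j\le\ell;\\
&6\nu T^3-(\text{the sum of all the functions above}).
\end{aligned}\tag{2.2.1}
$$

*Random inequalities.* A *sketch* is a matrix with $\ell$ rows and independent $N(0,1/\ell)$ entries. A *package* of weight $a\ge1$ for the index $i$ is a matrix $Z$ formed as follows.

- Replace each row $b$ of $A_i$ by $c=\lceil a\tau_b\rceil$ copies of $b/\sqrt c$, each having mass $a\tau_b/c$.
- Pack these rows greedily into at most $1+2a\sum_b\tau_b$ submatrices $A_{ij}$ of mass at most one.
- Stack the products $\Xi_jA_{ij}$, with independent sketches $\Xi_j$. Pad with zero rows to the next power of two, obtaining $\tilde A_i$.
- Multiply $\tilde A_i$ on the left by the Hadamard matrix with entries $\pm1$, obtaining $Z$.

By construction, for every $h$,

$$
\sum_j\|A_{ij}h\|^2=\|A_ih\|^2,\qquad a\|A_{ij}W\|_F^2\le1,\qquad \|\tilde A_ih\|\le\|Zh\|_\infty .\tag{2.2.2}
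$$

For fixed $h$, each coordinate of $Zh$ has the law $N(0,\|A_ih\|^2)$. The *cuts* of $Z$ at a point $(h^c,v^c)$ are the affine functions

$$
\frac{\ell v_i\pm(Zh)_l}{1+|v_i^c|/T},\tag{2.2.3}
$$

one pair for each row $l$ of $Z$.

A *dyadic interval* is a set $\{t-k+1,\dots,t\}$, where $k$ is a power of two dividing $t$. We write $[y]_+=\max\{y,0\}$.

**ALGORITHM 2.2.**

*Initialization:* $p=0$ and $a_i=w_i$. No index has been promoted. For each $i$, draw a sketch $\Xi_i$ and store the *monitor* $\Xi_iA_i$.

**Repeat** the following round **until** $T$ rounds have been accepted:

1. Take an unused package from the stock of each index that has been promoted. Apply Lemma 3.4 at $p$ to the functions (2.2.1) and the cuts of these packages at $p$. Call the result $p'=(h',v')$. In case (a) of that lemma, set $p=p'$ and reject the round, which ends it.

2. Let $V=\{i:\|\Xi_iA_ih'\|>3(v_i'+1)\}$. We say that these monitors *fire*. For $i\in V$, compute $e_i=\|A_ih'\|-v_i'$ and $\xi_i=A_ih'/\|A_ih'\|$ (zero if $A_ih'=0$), and replace the monitor by an independent one. Let $p$ be the projection of $p'$ onto the halfspace
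$$\psi(h,v)\equiv\sum_{i\in V}w_ie_i(\xi_i^TA_ih-v_i)\le0 .$$
If $\Phi\equiv\sum_{i\in V}w_ie_i^2>8T^2$, reject the round.

3. Otherwise accept the round. If it is the $t$th accepted round, record $p^t=(h^t,v^t)=p'$. Set $f_i^t=0$ for $i\notin V$, and for $i\in V$ set
$$f_i^t=\big[\|A_ih^t\|-\ell^2(1+[v_i^t]_+)\big]_+ .\tag{2.2.4}$$

4. *Promote* each $i$ for which some dyadic interval $I$ ending at $t$ has $\sum_{s\in I}f_i^s\ge T$ and contains no earlier promotion of $i$. To promote $i$, double $a_i$ and replace its stock by $4T$ independent packages of weight $a_i$. Multiply all packages created in this round by $W$ in one matrix product.

**End.** Return $\bar h=T^{-1}\sum_{t=1}^Th^t$.

The idea is that an index is read only when the cost can be charged to progress. A monitor that fires produces a projection, and the decrease in distance pays for reading $A_i$. An index that is violated persistently is promoted, after which random cuts hold it in place. The promoted indices will account for only $\tilde O(E/T)$ nonzeros, so they can be sketched anew for every round.

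## 3. The convergence theorem and its proof

Write $(x^k,z^k)$ for the pair at the start of iteration $k$ of Algorithm 2.1.

**THEOREM 3.1.** *Let $x^0$ be strictly feasible for* (1.1.1), *let $z^0<q_0(x^0)$, and let $\varepsilon>0$. Suppose that $D\le2^L$ and $z^*-z^0\le2^L\varepsilon$. With probability at least $1-e^{-\ell/4}$, all iterates of Algorithm 2.1 are strictly feasible, and*

$$
\frac{z^*-z^{k+1}}{z^*-z^k}\le1-\ell^{-15}\qquad\text{for }\ \ell^3L\le k<\ell^{16}L .\tag{3.1.1}
$$

*On the same event, the last iterate satisfies $q_0(x)\ge z^*-\varepsilon$, and the total number of operations is*

$$\tilde O\big((E+d^{\mu+o(1)})L\big),\tag{3.1.2}$$

*with $\mu$ as in* (1.1.2).

Call an event *negligible* if its probability is at most $Ce^{-\ell/2}$. We exclude only polynomially many negligible events, so their union has probability at most $e^{-\ell/4}$. A run is stopped if a subroutine exceeds its stated size or time bound, or if Algorithm 2.2 exceeds $4T$ rounds. The algorithm is therefore defined for every random outcome.

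We begin with two known results.

**LEMMA 3.2.** (a) *For a sketch $\Xi$, a fixed matrix $X$, and a fixed vector $y$,*

$$\Pr\{\|\Xi X\|_F>3\|X\|_F\}\le e^{-\ell},\qquad\Pr\{\|\Xi y\|<\|y\|/20\}\le e^{-2\ell}.$$

*For a standard Gaussian vector $\theta$, $\Pr\{\|X\theta\|>2\sqrt\ell\,\|X\|_F\}\le\sqrt2e^{-\ell}$.*

(b) *Let $X$ have $n$ linearly independent columns and $O(E+d^2)$ nonzeros. Outside negligible events, $\tilde O(E+d^{\omega+o(1)})$ operations give a matrix $W$ with $\frac12I\preceq W^TX^TXW\preceq I$, together with numbers $\|bW\|^2\le\tau_b\le3600\|bW\|^2$ for all rows $b$ of the $A_i$.*

*Proof.* Jensen's inequality gives $\mathbb E\exp(\|X\theta\|^2/(4\|X\|_F^2))\le\sqrt2$. Both upper tail bounds follow from Markov's inequality, using the independence of the rows of $\Xi$ for the first. The lower tail follows from $\Pr\{\chi^2_\ell\le t\ell\}\le(et)^{\ell/2}$ with $t=1/400$.

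For (b), apply the sparse subspace embedding of [19] to $X$, and take a scaled inverse Cholesky factor of the resulting Gram matrix. Then, as in [24], form $\Xi W^T$ and set $\tau_b=400\|\Xi W^Tb^T\|^2$. $\square$

Applied with $X^TX=S^+$, part (b) also provides the estimates $\hat\sigma_i$ of Algorithm 2.1.

**LEMMA 3.3** (Jiang, Kyng, and Zöcklein [11, Theorem 2.2]). *Let $F(t)=\sqrt{t^2+4}-2$ act coordinatewise on $\mathbb R^{N_1}$. Suppose that $\|H\|_2\le1$, that $\|c\|\le N_1$, and that $\alpha=HF(\alpha)+c$ has a unique solution, which satisfies $\|\alpha\|_1\le N_1$. Given $H$ and $c$, a randomized algorithm finds $\hat\alpha$ with*

$$\|HF(\hat\alpha)+c-\hat\alpha\|\le N_1^{-5},\qquad\|\hat\alpha\|\le512N_1$$

*in expected time $O(N_1^2\log^4N_1)$.*

The output can be checked. Running $\ell$ trials, each limited to twice the expected time bound, makes failure negligible.

The next lemma supplies step 1 of Algorithm 2.2. The passage from a centering equation to a fixed point equation follows [11].

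**LEMMA 3.4.** *Let $\phi=(\phi_j)$ consist of at most $N$ affine functions. Suppose that $\phi_j(p)\ge-2^\ell$ for all $j$, and that $\sum_j\phi_j\le\Sigma$ within distance $7T$ of $p$, where $\Sigma\ge0$. In orthonormal coordinates write $\phi(p+Ty)=\phi(p)+Gy$. Suppose that the matrices*

$$(I+M_\kappa)^{-1},\qquad M_\kappa=\frac1N\big(\kappa^{-2}GG^T+\mathbf 1\mathbf 1^T\big),\qquad\kappa=1,2,4,\dots,2^\ell,$$

*are available. Outside negligible events, $\tilde O((N+\Sigma+d)^2)$ operations produce a point $p'$ and identify one of two cases. In both, $\hat p$ denotes any point with $\phi(\hat p)\ge0$.*

(a) $|\hat p-p'|^2\le|\hat p-p|^2-T^2$.

(b) *$|p'-p|\le2T$, $\phi_j(p')>-2$ for all $j$, and*

$$
|\hat p-p'|^2\le|\hat p-p|^2+T^2\Big(3-\frac1N\sum_j\frac{\phi_j(\hat p)}{\phi_j(p')+2}\Big).\tag{3.4.1}
$$

*Proof.* Regard $\phi$ as a function of $y$. We treat $\kappa=2^\ell,2^{\ell-1},\dots,1$ in turn, maintaining a point $y^0$ with $\|y^0\|\le2$ and $\phi(y^0)\ge-4\kappa\mathbf 1$. Initially $y^0=0$.

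To any vector $\lambda$ associate

$$y=\frac{G^T\lambda}{\kappa N},\qquad\eta=\frac{\mathbf 1^T\lambda}N,\qquad\rho^2=\|y\|^2+\eta^2,\qquad\pi=\frac{\phi(y)}\kappa+\eta\mathbf 1=M_\kappa\lambda+\frac{\phi(0)}\kappa .$$

For every $\hat y$ we have the identity

$$\kappa^{-1}\lambda^T\phi(\hat y)=\lambda^T\pi-N\rho^2+Ny^T\hat y .\tag{3.4.2}$$

There is exactly one $\lambda>0$ with $\lambda_j\pi_j=1$ for all $j$. Indeed, these are the optimality conditions for the strictly convex, coercive function

$$\tfrac N2(\|y\|^2+\eta^2)-\sum_j\ln(\phi_j(y)/\kappa+\eta).$$

For this $\lambda$, (3.4.2) with $\hat y=y^0$ gives $-4\rho\le1-\rho^2+2\rho$. Hence $\rho\le7$ and $\mathbf 1^T(\lambda+\pi)\le14N+\Sigma$.

Put $\alpha=\lambda-\pi$. Positivity and $\lambda_j\pi_j=1$ are together equivalent to $\lambda+\pi=F(\alpha)+2\cdot\mathbf 1$. The equations for $\lambda$ therefore become $\alpha=HF(\alpha)+c$, where

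$$H=2(I+M_\kappa)^{-1}-I,\qquad c=2H\mathbf 1-2(I+M_\kappa)^{-1}\phi(0)/\kappa .$$

Here $\|H\|_2\le1$ and $\|\alpha\|_1\le14N+\Sigma$. Also $\|c\|\le2\|\alpha\|_1$, because $|F(t)|\le|t|$. After padding with zeros to the dimension $N_1=\lceil28N+2\Sigma\rceil$, Lemma 3.3 applies.

From its output define

$$\lambda=(I+M_\kappa)^{-1}\big(F(\hat\alpha)+2\cdot\mathbf 1-\phi(0)/\kappa\big),$$

and let $y,\eta,\rho,\pi$ now refer to this $\lambda$. Then $\lambda_j+\pi_j=(\hat\alpha_j^2+4)^{1/2}$ and $|\lambda_j-\pi_j-\hat\alpha_j|\le N_1^{-5}$. It follows that $\frac12\le\lambda_j\pi_j\le\frac32$ and that $\lambda,\pi>0$. By (3.4.2),

$$\|\hat y\|^2-\|\hat y-y\|^2\ge\rho^2-3+\frac2{\kappa N}\lambda^T\phi(\hat y).\tag{3.4.3}$$

If $\rho\ge2$, return $p'=p+Ty$; this is case (a). Otherwise $\|y\|<2$ and $\phi(y)>-2\kappa\mathbf 1$. If $\kappa>1$, continue with $y^0=y$. If $\kappa=1$, return $p'=p+Ty$. Since $\lambda_j\ge1/(2\pi_j)\ge1/(2\phi_j(y)+4)$, inequality (3.4.3) gives (b). $\square$

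The point $p'$ depends on the cuts and may exploit directions that the sketches miss. The following lemma bounds the total effect uniformly over a ball.

**LEMMA 3.5.** *Fix $\rho>0$, vectors $y_j$, and matrices $X_j$ with $\|X_j\|_F\le1$, for $1\le j\le M\le e^{\ell/8}$. Let $\Xi_j$ be independent sketches, and put $y_j(\delta)=y_j+X_j\delta$. Call $j$ bad for $\delta$ if $\|\Xi_jy_j(\delta)\|<\|y_j(\delta)\|/100$. Outside negligible events,*

$$\sum_{j\text{ bad for }\delta}\|y_j(\delta)\|^2\le C\ell\rho^2\qquad\text{for all }\|\delta\|\le\rho .$$

*Proof.* We may assume that $\|\Xi_jX_j\|_F\le3$ for all $j$. Fix $\tau>0$, and let $\mathcal G$ be the law $N(0,\beta^2I)$ with $\beta=\tau/(600\sqrt\ell)$. By Lemma 3.2(a), the symmetric set

$$\mathcal U=\{\theta:\ \|X_j\theta\|\le\tau/100\ \text{ and }\ \|\Xi_jX_j\theta\|\le\tau/100\ \text{ for all }j\}$$

has $\mathcal G(\mathcal U)\ge\frac12$. For $\|\delta\|\le\rho$, symmetry gives

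$$\mathcal G(\delta+\mathcal U)=e^{-\|\delta\|^2/(2\beta^2)}\int_{\mathcal U}\cosh(\delta^T\theta/\beta^2)\,d\mathcal G(\theta)\ge\tfrac12e^{-\rho^2/(2\beta^2)} .\tag{3.5.1}$$

Let $J(\theta)$ count the $j$ with $\|\Xi_jy_j(\theta)\|<\|y_j(\theta)\|/20$. For fixed $\theta$, independence gives $\mathbb E\,e^{\ell J(\theta)}\le(1+e^{-\ell})^M\le2$. So, outside a negligible event,

$$\int e^{\ell J(\theta)}\,d\mathcal G(\theta)\le\tfrac12e^{\ell/2}.\tag{3.5.2}$$

Now take any $\delta$ in the ball, and let $n_\tau$ count its bad indices with $\|y_j(\delta)\|\ge\tau$. For such an index and for $\theta\in\delta+\mathcal U$,

$$\|y_j(\theta)\|\ge.99\,\|y_j(\delta)\|,\qquad\|\Xi_jy_j(\theta)\|<.02\,\|y_j(\delta)\| .$$

Thus $J\ge n_\tau$ on $\delta+\mathcal U$. Comparing (3.5.1) with (3.5.2) yields $n_\tau\le\frac12+\frac12(600\rho/\tau)^2$. As $n_\tau$ is an integer, $n_\tau\le(600\rho/\tau)^2$.

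Use this for $\tau=2^k\rho/\sqrt M$, $k=0,1,\dots$, up to the first value above $600\rho$, where $n_\tau=0$. There are $O(\ell)$ such scales, and each contributes at most $4\tau^2n_\tau\le C\rho^2$ to the sum. The indices below the smallest scale contribute at most $\rho^2$. $\square$

For the next three lemmas, fix an iteration of Algorithm 2.1 that begins with positive slacks and with (2.1.2). Define

$$u_i^*=u_i(x^*-x),\qquad\Delta=\|x^*-x\|_S^2+\sum_iw_iu_i^* .$$

By (2.1.1), $u_i^*\ge\|A_i(x^*-x)\|^2$. We compare the rounds with the point $p^*=(h^*,v^*)$ given by

$$\vartheta=\min\{1,T^3/\Delta\},\qquad h^*=\vartheta(x^*-x),\qquad v_i^*=u_i(h^*)^{1/2}.$$

All slacks at $x+h^*$ are nonnegative, so $\|A_ih^*\|\le v_i^*$. Also $u_i(h^*)=1-\vartheta+\vartheta u_i^*$, and hence $\sum_iw_iu_i(h^*)\le2T^3$. Since $\|h^*\|_S^2\le T^3$ and $\sum_i(g_i^Th^*)^2\le5T^6$, we obtain $|p^*|^2\le14T^3$.

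Both $0$ and $p^*$ satisfy the permanent inequalities. At either point the functions in the second line of (2.2.1) lie between $0$ and $1+4^{-j}u_i$. The first two lines therefore sum to at most $2\nu T^3+(\ell+1)(m+1)+\frac83T^3\le6\nu T^3$.

Finally, the choice of $W$ and (2.1.2) give

$$\sum_iw_i\|A_ih\|^2\le\|h\|_S^2\le\|W^{-1}h\|^2,\qquad\|A_iW\|_F^2\le\frac{8\ell d}m,\qquad\|W^Tg_i\|^2\le T^3 .\tag{3.6.1}$$

In particular, a package of weight $a$ has at most $C\ell^2ad/m$ rows.

**LEMMA 3.6.** *Outside negligible events, Algorithm 2.2 ends within $4T$ rounds, and the following statements hold.*

(a) *Every accepted point has $|p^t|^2\le3T^3$. The sum of $\sum_{i\in V}w_i$ over all rounds is at most $24T^3$.*

(b) *Formula* (2.2.4) *holds for every $i$. Moreover, $f_i^t\le3T$ and $\sum_ia_i(f_i^t)^2\le\ell^2T^2$, with the weights $a_i$ in force during that round.*

(c) *The indices promoted on account of one dyadic interval of length $k$ have total weight at most $\ell^2k^2$ before doubling.*

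(d) $\displaystyle\sum_{t=1}^T\sum_i\frac{w_iu_i(h^*)}{u_i(h^t)+2}\le170\,mT$.

*Proof.* We first deal with the monitors. Fix one of them, and consider the run in which it is never allowed to fire, with all other random choices unchanged. The at most $4T$ points queried in that run are independent of its sketch. They coincide with the actual queries up to and including its first firing, after which it is discarded.

By Lemma 3.2(a), we may therefore assume at every query that

$$\|A_ih'\|/20\le\|\Xi_iA_ih'\|\le3\|A_ih'\| .$$

Consequently

$$e_i>1\quad(i\in V),\qquad\|A_ih'\|\le60(v_i'+1)\quad(i\notin V).\tag{3.6.2}$$

An unused package has not influenced the run, so its sketches may be regarded as drawn in the round that uses it. We may thus assume that $\|Zh\|_\infty\le\ell\|A_ih\|$ both for $h=h^*$ and for the first component of the current $p$. In particular, all cuts are nonnegative at $p^*$, as they are at $0$.

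We now argue by induction on the rounds.

*Lemma 3.4 applies.* By (c) for the earlier rounds, the weights before doubling, summed over all promotions so far, are at most

$$\sum_{k=1,2,4,\dots,T}(T/k)\,\ell^2k^2\le2\ell^2T^2.\tag{3.6.3}$$

The promoted indices therefore have total weight at most $4\ell^2T^2$. So there are at most $C\ell^4T^2d/m\le r$ cuts, and at most $5\nu m+(\ell+1)(m+1)+1+r\le N$ functions in all.

The distance bound proved below gives $|p|^2\le3T^3$ at the start of the round. With (3.6.1) and the bound on $\|Zh\|_\infty$, this shows that all values at $p$ are polynomially bounded, and hence exceed $-2^\ell$.

The permanent functions sum to $6\nu T^3$. Within distance $7T$ of $p$, each pair (2.2.3) sums to at most $14\ell T$. We can therefore take

$$\Sigma=6\nu T^3+7\ell Tr=\tilde O(d).\tag{3.6.4}$$

*Distances.* Let $\hat p$ be $0$ or $p^*$. In step 2 we have $\psi(\hat p)\le0$ and $\psi(p')=\Phi$. By (3.6.1) and the Cauchy–Schwarz inequality, the linear form $\psi$ has norm at most $\sqrt{2\Phi}$. Hence the projection reduces the squared distance to $\hat p$ by at least $\Phi/2$.

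Together with Lemma 3.4, this shows that a rejected round reduces the squared distance to $\hat p$ by at least $T^2$. An accepted round increases it by at most $3T^2$.

Take $\hat p=0$, which is the initial point. It follows that at most $3T$ rounds are rejected, that $|p|^2$ and $|p'|^2$ never exceed $3T^3$, and that $\sum\Phi\le24T^3$. Since $e_i>1$, this proves (a).

Take instead $\hat p=p^*$, and keep the last term of (3.4.1) in the accepted rounds. Summation shows that $\nu/N$ times the sum in (d) is at most $3T+|p^*|^2/T^2\le17T$. This proves (d).

*Proof of* (b). By (3.6.2), the right side of (2.2.4) vanishes for $i\notin V$. For $i\in V$ it is at most $e_i$. Thus $\sum_iw_i(f_i^t)^2\le8T^2$. This gives $f_i^t\le3T$ and accounts for the indices not yet promoted, for which $a_i=w_i$.

For a promoted index, its cuts exceed $-2$ at $p^t$, and $|v_i^c|\le|v_i^t|+2T$. By (2.2.2),

$$\|\tilde A_ih^t\|\le\ell v_i^t+6+2|v_i^t|/T\le2\ell(1+[v_i^t]_+).$$

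Let $h^c$ be the first component of $p$ at the start of the round. Apply Lemma 3.5 to all the submatrices $A_{ij}$ in use, with

$$X_{ij}=\sqrt{a_i}A_{ij}W,\qquad y_{ij}=\sqrt{a_i}A_{ij}h^c,\qquad\rho=2T,\qquad\delta=W^{-1}(h^t-h^c).$$

Separating the bad submatrices from the others gives

$$\|A_ih^t\|\le100\|\tilde A_ih^t\|+\Big(\sum_{j\text{ bad}}\|A_{ij}h^t\|^2\Big)^{1/2}.$$

As $200\ell\le\ell^2$, the last term is at least $f_i^t$. The promoted indices therefore contribute at most $C\ell T^2$ to $\sum_ia_i(f_i^t)^2$, and (b) follows.

*Proof of* (c). If an interval $I$ of length $k$ causes the promotion of $i$, then $a_i$ is constant during $I$, and $\sum_{t\in I}(f_i^t)^2\ge T^2/k$. Multiply by $a_i$ and sum over these indices. By (b) the result is at most $k\ell^2T^2$. This proves (c) and completes the induction. $\square$

**LEMMA 3.7.** *Let $U_i=u_i(\bar h)+3$. Outside negligible events, $U_i\ge1$, $\|\bar h\|_S^2\le3T^3$, and*

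$$\|A_i\bar h\|^2\le\ell^5U_i,\qquad\sum_i\frac{w_iu_i^*}{U_i}\le170\,m\Big(1+\frac\Delta{T^3}\Big).\tag{3.7.1}$$

*Proof.* The permanent functions exceed $-2$ at each $p^t$. Hence $u_i(h^t)+3>1$, and so $U_i\ge1$. The bound on $\|\bar h\|_S$ follows from Lemma 3.6(a) and (3.6.1).

If $v=v_i^t\ge4$, choose $j\le\ell$ with $v/4<2^j\le v/2$. The second line of (2.2.1) gives $u_i(h^t)>2^j(2v-3\cdot2^j)\ge v^2/4$. In every case, therefore,

$$1+[v_i^t]_+\le5\,(u_i(h^t)+3)^{1/2}.$$

By (3.6.3), each index is promoted at most $\ell$ times. Remove from $\{1,\dots,T\}$ the rounds in which $i$ is promoted. At most $\ell+1$ intervals remain, and each is a disjoint union of at most $\ell$ dyadic intervals. On each of these the $f_i^t$ sum to less than $T$, since otherwise $i$ would have been promoted at its end. Each removed round contributes at most $3T$. Hence $\sum_tf_i^t\le2\ell^2T$.

By (2.2.4) and the concavity of the square root,

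$$\|A_i\bar h\|\le\frac1T\sum_t\big(f_i^t+\ell^2(1+[v_i^t]_+)\big)\le7\ell^2\sqrt{U_i}.$$

This is the first inequality of (3.7.1). The second follows from Lemma 3.6(d), the convexity of $y\mapsto1/y$, and the bounds $u_i(h^*)\ge\vartheta u_i^*$ and $1/\vartheta\le1+\Delta/T^3$. $\square$

**LEMMA 3.8.** *Outside negligible events, one iteration of Algorithm 2.1 takes $\tilde O(E+d^{\mu+o(1)})$ operations.*

*Proof.* We use three standard facts. The function $\omega(t)$ is convex. Permuting the three dimensions of a matrix product does not change its exponent. A positive definite matrix can be inverted in matrix multiplication time.

Put $T_0=m^{1/3}$. Then $T=\tilde O(T_0)$, $r=\tilde O(d/T_0)$, and $N=\tilde O(m+d/T_0)$.

*Work done once.* The slacks, gradients, initial monitors, and two applications of Lemma 3.2(b) cost $\tilde O(E+d^{\omega+o(1)})$. Within the same bound we form the permanent rows of $G$ and, for each $\kappa$, invert the corresponding principal block of $I+M_\kappa$. These rows and blocks do not depend on the round.

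*Further access to the data.* A firing costs $\tilde O(E_i+d)$. Since $E_i\le w_iE/m$, Lemma 3.6(a) bounds the total by $\tilde O(E+d^2)$.

With the fast Hadamard transform, a package of weight $a_i$ costs $\tilde O(E_i+a_id^2/m)=\tilde O(a_i(E+d^2)/m)$. By (3.6.3), all the stocks together cost $\tilde O(T^3(E+d^2)/m)=\tilde O(E+d^2)$.

*Vector work.* In each round, the monitor queries, the projection, the promotion tests, and Lemma 3.4 cost $\tilde O(d^2)$, by (3.6.4). The total is $\tilde O(T_0d^2)$, which is within the claimed bound in both cases of (1.1.2).

Two kinds of matrix products remain.

*Multiplying stocks by $W$.* Let $k$ be the largest power of two dividing $t$, and put $\Gamma=T/k$. By Lemma 3.6(c), the stocks created in the $t$th accepted round have $\tilde O(Tk^2d/m)=\tilde O(d/\Gamma^2)$ rows. Each value of $\Gamma$ occurs for at most $\Gamma$ values of $t$.

Up to logarithmic factors, $\Gamma=d^s$ with $1\le d^s\le T_0$. The cost for this $\Gamma$ then has exponent $s+\omega(1-2s)$. By convexity this is at most $\max\{\omega,\frac14+\omega(\frac12)\}$ for $s\le\frac14$, and at most $\max\{\omega,\frac13+\omega(\frac13)\}$ for $s\le\frac13$. Splitting a square product into $d^{1/3}$ parts shows that $\omega\le\frac13+\omega(\frac23)$. The exponent is thus at most $\mu$ in both cases.

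*Forming $(I+M_\kappa)^{-1}$.* The rows of $G$ that belong to the cuts are read from the stored products $ZW$. We compute their inner products with all rows of $G$, and then apply the block inversion formula. This takes polylogarithmically many products of dimensions $N\times\tilde O(d)\times r$, and inversions of order at most $r$, per round.

If $m=O(n^{3/4})$, then $N=\tilde O(d/T_0)$. Each product splits into $\tilde O(T_0)$ square products of order $d/T_0$. All the rounds together cost $\tilde O(T_0^2(d/T_0)^{\omega}d^{o(1)})=\tilde O(d^{\omega+o(1)})$.

In general, the products of all the rounds split into $\tilde O(d^{1/3})$ products of dimensions $d\times d\times d^{2/3}$. This gives the exponent $\frac13+\omega(\frac23)$. $\square$

The last lemma shows that a short step along $\bar h$ recenters the iterate.

**LEMMA 3.9.** *Outside negligible events, the slacks remain positive and* (2.1.2) *holds at every iteration. Successive values of $\Delta$ satisfy*

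$$\Delta^+\le\Big(1-\frac1{4\ell}\Big)\Delta+\frac{T^3}{8\ell}.\tag{3.9.1}$$

*Proof.* Initially (2.1.2) holds, with $\sigma_i\le n/(5m)$. Suppose that it has held so far. By (2.1.1) and Lemma 3.7, the step in $x$ multiplies the $i$th slack by

$$1+\gamma(U_i-4)-\gamma^2\|A_i\bar h\|^2\ge1-4\gamma+\gamma U_i/2 .\tag{3.9.2}$$

The step in $z$ then multiplies the slack of index $0$ by $1-\gamma$. Thus

$$s_i^+\ge\max\{1-5\gamma,\ \gamma U_i/4\}\,s_i>0 .\tag{3.9.3}$$

We have $w^\circ\le w^+\le2w$, which gives the first two conditions of (2.1.2). Taking traces in the definition of $S^+$ gives $\sum_i2w_i\sigma_i^+\le n$. The doubled weights therefore sum to at most $Cnm/(\ell d)\le m$, and $\sum_iw_i^+\le5m$.

By (3.9.3) and $S^+\succeq(1-1/\ell)S$, we have $\sigma_i^+\le e^{2/\ell}\sigma_i$. A weight cannot double $\ell$ times in succession, because $2^\ell>5m$. So $\sigma_i\le\ell d/m$ held at most $\ell$ iterations ago, either at a reset of $w_i$ or at the start. Hence $\sigma_i^+\le e^2\ell d/m$, and (2.1.2) is preserved.

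Let $u_i^+$ be the new value of $u_i^*$. By (2.1.1), $s_i^+u_i^+$ is the $i$th slack of $x^*$ plus $\|B_i(x^*-x^+)\|^2$. Raising $z$ does not increase that slack. Therefore

$$s_i^+u_i^+\le s_i\big(2u_i^*+2\gamma^2\|A_i\bar h\|^2\big)\le s_i(2u_i^*+\gamma U_i).$$

By (3.9.3), $u_i^+\le8u_i^*/(\gamma U_i)+4$. Since $m/\gamma\le\ell^{-2}T^3$, Lemma 3.7 yields

$$\sum_iw_iu_i^+\le C\ell^{-2}(T^3+\Delta).$$

Finally, $\|B_i(x^*-x^+)\|^2/s_i^+\le u_i^+$, and so

$$
\begin{aligned}
\Delta^+&\le\Big(1-\frac1\ell\Big)\big(\|x^*-x\|_S+\gamma\|\bar h\|_S\big)^2+4\sum_iw_iu_i^+\\
&\le\Big(1-\frac1{2\ell}\Big)\Delta+9\ell\gamma^2T^3+C\ell^{-2}(T^3+\Delta).
\end{aligned}
$$

This implies (3.9.1). $\square$

*Proof of Theorem* 3.1. Strict feasibility is part of Lemma 3.9. At the start $u_i^*\le1+D$, so $\Delta\le5m(D^2+D+1)$. By (3.9.1), at iteration $k$,

$$\Delta\le\tfrac12T^3+15m\,4^Le^{-k/(4\ell)} .$$

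This is at most $T^3$ for $k\ge\ell^3L$. For such $k$, (2.1.1) and $w_0\ge m$ give

$$z^*-z^k\le s_0u_0^*\le s_0T^3/m\le8\ell^8s_0 .$$

By (3.9.2), $z^{k+1}-z^k\ge\gamma s_0/2$. Therefore $z^{k+1}-z^k\ge(z^*-z^k)/(16\ell^{14})$, which proves (3.1.1).

The sequence $z^k$ is increasing, and (3.1.1) applies at least $\ell^{15}L$ times. At termination,

$$z^*-q_0(x)<z^*-z\le e^{-L}(z^*-z^0)\le\varepsilon .$$

Lemma 3.8 gives (3.1.2). $\square$

## 4. Initialization of the algorithm

Theorem 3.1 accepts any strictly feasible point, and the quality of that point enters only through $\log D$. We first check that the theorem covers the starting assumption of [17].

**COROLLARY 4.1.** *Suppose that $x^0$ is within $.003$ of maximizing*

$$m\ln(q_0(x)-z^0)+\sum_{i=1}^m\ln(q_i(x)-b_i).$$

*Then $D\le5m$. Hence, for $0<\varepsilon\le(z^*-z^0)/2$, a feasible $\varepsilon$-optimal point of* (1.1.1) *is found with probability at least $.9$ in*

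$$\tilde O\Big((E+d^{\mu+o(1)})\ln\frac{z^*-z^0}\varepsilon\Big)$$

*operations.*

*Proof.* The negative of the displayed function is self-concordant. If $\lambda$ is its Newton decrement at $x^0$, a damped Newton step decreases it by at least $\lambda-\ln(1+\lambda)$ [20, Chap. 2]. Hence $\lambda\le.1$.

Let $h=x^*-x^0$, and let $\mathcal N$ be the norm of $h$ in the Hessian of that function. Put $\chi_0=m$ and $\chi_i=1$ for $i\ge1$. Since $\|A_ih\|^2\le u_i^*$,

$$D^2\le\mathcal N^2=\sum_i\chi_i\big((u_i^*-1)^2+2\|A_ih\|^2\big)\le\sum_i\chi_i(1+u_i^*)^2 .$$

Consequently

$$\mathcal N\le\sum_i\chi_i(1+u_i^*)=4m+\sum_i\chi_ig_i^Th\le4m+\lambda\mathcal N .$$

Thus $D\le5m$, and Theorem 3.1 applies. $\square$

When no feasible point is known, a preliminary run of the same algorithm finds one.

**COROLLARY 4.2.** *Suppose that all the data of* (1.1.1) *have absolute value at most $2^L$, that $\|x\|\le2^L$ on $P$, and that some point has $q_i(x)-b_i\ge2^{-L}$ for $i=1,\dots,m$. Given only the data and $L$, a feasible point with $q_0(x)\ge z^*-2^{-L}$ is found with probability at least $.9$ in $\tilde O((E+d^{\mu+o(1)})L)$ operations.*

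*Proof.* Choose $R\ge1$, with $\ln R=O(L+\ln(dE))$, that bounds every $|q_i(x)-b_i|$ on the ball $\|x\|\le2^{L+1}$. Consider the problem

$$\text{maximize }\xi\quad\text{subject to}\quad q_i(x)-\xi\ge b_i\ \ (1\le i\le m),\qquad\|x\|^2\le4^{L+1},\qquad\xi\ge-3R .$$

It has the form (1.1.1), with $m+2$ constraints, $n+1$ variables, and $n$ additional nonzeros. Its optimal value is at least $2^{-L}$, and all its slacks at $(0,-2R)$ are at least one.

Solve it to accuracy $2^{-L-1}$. This gives a point $x^0$ whose slacks in (QCQP) are at least $2^{-L-1}$. Then solve (QCQP) from $x^0$.

In both runs, take $z^0$ to be one less than the initial objective value. The reciprocals of the initial slacks, the gradients, the diameter of the feasible set, and the initial gap are all at most $\exp(O(L+\ln(dE)))$. The same then holds for $D$. Theorem 3.1 therefore applies to each run with $O(L+\ln(dE))$ in place of $L$. $\square$

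## REFERENCES

[1] D. ADIL, S. JIANG, AND R. KYNG (2025), *Acceleration meets inverse maintenance: faster $\ell_\infty$-regression*, in Proc. ICALP.

[2] D. ADIL, R. KYNG, R. PENG, AND S. SACHDEVA (2019), *Iterative refinement for $\ell_p$-norm regression*, in Proc. SODA.

[3] N. AILON AND B. CHAZELLE (2009), *The fast Johnson–Lindenstrauss transform and approximate nearest neighbors*, SIAM J. Comput., 39, pp. 302–322.

[4] J. ALMAN, R. DUAN, V. VASSILEVSKA WILLIAMS, Y. XU, Z. XU, AND R. ZHOU (2025), *More asymmetry yields faster matrix multiplication*, in Proc. SODA.

[5] K. M. ANSTREICHER (2004), *The volumetric barrier for convex quadratic constraints*, Math. Programming, 100, pp. 613–622.

[6] O. BEN-ELIEZER, R. JAYARAM, D. P. WOODRUFF, AND E. YOGEV (2020), *A framework for adversarially robust streaming algorithms*, in Proc. PODS.

[7] H. H. CHIN, A. MĄDRY, G. L. MILLER, AND R. PENG (2013), *Runtime guarantees for regression problems*, in Proc. ITCS.

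[8] P. CHRISTIANO, J. A. KELNER, A. MĄDRY, D. A. SPIELMAN, AND S.-H. TENG (2011), *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs*, in Proc. STOC.

[9] M. B. COHEN, Y. T. LEE, AND Z. SONG (2021), *Solving linear programs in the current matrix multiplication time*, J. ACM, 68.

[10] H. JIANG, Y. T. LEE, Z. SONG, AND S. C.-W. WONG (2020), *An improved cutting plane method for convex optimization, convex-concave games, and its applications*, in Proc. STOC.

[11] S. JIANG, R. KYNG, AND G. ZÖCKLEIN (2026), *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403.

[12] J. LANGFORD AND J. SHAWE-TAYLOR (2002), *PAC-Bayes and margins*, in Advances in Neural Information Processing Systems 15.

[13] F. LE GALL AND F. URRUTIA (2018), *Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor*, in Proc. SODA.

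[14] Y. T. LEE AND A. SIDFORD (2014), *Path finding methods for linear programming*, in Proc. FOCS.

[15] Y. T. LEE, Z. SONG, AND Q. ZHANG (2019), *Solving empirical risk minimization in the current matrix multiplication time*, in Proc. COLT.

[16] Y. P. LIU, R. PENG, C. TANG, A. WENG, AND J. YANG (2025), *Adaptive matrix sparsification and applications to empirical risk minimization*, arXiv:2512.02003.

[17] S. MEHROTRA AND J. SUN (1991), *A method of analytic centers for quadratically constrained convex quadratic programs*, SIAM J. Numer. Anal., 28, pp. 529–544.

[18] T. S. MOTZKIN AND I. J. SCHOENBERG (1954), *The relaxation method for linear inequalities*, Canad. J. Math., 6, pp. 393–404.

[19] J. NELSON AND H. L. NGUYEN (2013), *OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings*, in Proc. FOCS.

[20] YU. NESTEROV AND A. NEMIROVSKII (1994), *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia.

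[21] OPENAI (2026), *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math.

[22] Z. SONG AND R. ZHANG (2026), *A matrix Lee–Sidford barrier and faster semidefinite programming*, arXiv:2611.30757.

[23] Z. SONG AND R. ZHANG (2026), *Semidefinite programming faster than $n^{3.5}$*, arXiv:2612.33657.

[24] D. A. SPIELMAN AND N. SRIVASTAVA (2011), *Graph sparsification by effective resistances*, SIAM J. Comput., 40, pp. 1913–1926.

[25] M. WEI AND G. YE (2023), *Solving second-order cone programs deterministically in matrix multiplication time*, manuscript.
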